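# Exact Step-Size Ranges for an Implicit Iterative Algorithm for Split Monotone Variational Inclusion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ceng and Yuan introduced an implicit algorithm for a strongly monotone variational inequality constrained by a split variational inclusion and by countably many nonexpansive fixed-point problems. They proved strong convergence for step sizes with $\gamma\|A\|^2<1$. For the same algorithm and data, with weights $\beta_n,\gamma_n$ bounded away from one, we prove strong convergence whenever
$$\gamma\|A\|^2\le \frac{2}{(1-\gamma_n)\zeta_1+\gamma_n/(1+\beta_n)},$$
where $\zeta_1$ is the first weight of the $W$-mapping. For constant weights this bound is exact. It can be arbitrarily large, whereas the corresponding bound for the explicit method is below $4$. We also find the best constant in a condition that allows vanishing violations of the bound. Finally, suppose that the second operator is a subdifferential, the weights are constant with $\gamma_n\le\beta_n$, and the bound above exceeds $4$. Then the exact bound rises to $2/[(1-\gamma_n)\zeta_1]$.

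**Keywords:** split variational inclusion; implicit iterative method; $W$-mapping; sharp step size; strong convergence

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, let $A:H_1\to H_2$ be a nonzero bounded linear operator, and put $L=\|A\|^2$. We write $\rightharpoonup$ for weak convergence, $\mathrm{Fix}(T)$ for the fixed-point set of $T$, and $r_+=\max\{r,0\}$.

Let $B_1$ and $B_2$ be maximal monotone operators on $H_1$ and $H_2$. The split variational inclusion problem [1,2] asks for a point of
$$\Gamma=\{x\in H_1:\ 0\in B_1x,\ 0\in B_2Ax\}.$$
Fix $\lambda>0$ and a step size $\gamma>0$. With $J_\lambda^{B}=(I+\lambda B)^{-1}$, define
$$E=\gamma A^*(I-J_\lambda^{B_2})A,\qquad G=J_\lambda^{B_1}(I-E),\qquad h=\frac{2}{\gamma L}.$$

Let $S_1,S_2,\dots$ be nonexpansive self-mappings of $H_1$, and let $\{\zeta_i\}\subset(0,l]$ with $l<1$. The associated $W$-mappings [3] are given by
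$$U_{n,n+1}=I,\qquad U_{n,k}=(1-\zeta_k)I+\zeta_kS_kU_{n,k+1}\quad(k=n,\dots,1),\qquad W_n=U_{n,1}.$$
We assume that $\Omega=\Gamma\cap\bigcap_i\mathrm{Fix}(S_i)$ is nonempty.

Let $f$ be a contraction on $H_1$ with coefficient $\alpha\in(0,1)$. Let $D$ be a bounded linear operator with $\langle Dx,x\rangle\ge\bar\xi\|x\|^2$, and let $0<\xi<\bar\xi/\alpha$. Then $F=D-\xi f$ is Lipschitz and strongly monotone with modulus $\eta=\bar\xi-\xi\alpha$. Since $\Omega$ is closed and convex, exactly one $z\in\Omega$ satisfies
$$\langle Fz,x-z\rangle\ge0,\qquad\forall x\in\Omega. \tag{1}$$
These assumptions and symbols are in force throughout.

To compute $z$, Ceng and Yuan [4] proposed the algorithm
$$\begin{cases}y_n=G(\gamma_nx_n+(1-\gamma_n)W_ny_n),\\ x_{n+1}=\alpha_n\xi f(x_n)+\beta_nx_n+[(1-\beta_n)I-\alpha_nD]y_n.\end{cases}\tag{2}$$
Their Theorem 1 gives $x_n\to z$ provided that $\gamma L<1$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, both $\beta_n$ and $\gamma_n$ stay in a compact subinterval of $(0,1)$, and $\gamma_{n+1}-\gamma_n\to0$. Related explicit viscosity methods appear in [5,6].

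The restriction on $\gamma$ serves to make $G$ nonexpansive, and the range $\gamma L<2$ used by Byrne, Censor, Gibali and Reich [2] already achieves this. Under-relaxation gives more. The explicit forward–backward mapping $\beta I+(1-\beta)G$, with $0\le\beta<1$, is averaged when $\gamma L<2(1+\beta)$. For this extension towards $4/L$, see Latafat and Patrinos [7], Giselsson [8], Giselsson and Moursi [9], and Bartz, Dao and Phan [10]. Cegielski [11] treats the analogous compositions of relaxed cutters, and Huang, Ryu and Yin [12] study the tightness of averagedness constants. For continuous-time dynamics with a gradient structure, arbitrary steps are admissible [13]. Sulaver [14] recently allowed oscillating or vanishing implicit weights in a related $W$-mapping scheme, with forward steps in the classical range.

When $\gamma L>4$, the operator $I-G$ need not be monotone, so no relaxation of $G$ need be nonexpansive. We show that the implicit equation in (2) can stabilize the iteration even there, and we determine how far. Put
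$$q_n=(1-\gamma_n)\zeta_1,\qquad\theta_n=q_n+\frac{\gamma_n}{1+\beta_n}.$$
For weights bounded away from one, Theorem 1 proves convergence when $\gamma L\le2/\theta_n$. It also allows $\theta_n$ to exceed $h$ by an explicit amount of order $\sqrt{\alpha_n\gamma_n}$. Theorem 2 enlarges the range to $\gamma L\le2/q_n$ when $B_2$ is a subdifferential, $\gamma_n$ is constant, $\gamma_n\le\beta_n$ and $\sup_n\theta_n<1/2$. Theorem 3 shows that both bounds are exact for constant weights, and that the constant governing the permitted excess cannot be increased.

## 2. Preliminaries

The letter $M$ denotes a positive constant that is independent of $n$ and may change from line to line. We use the identity
$$\|x\|^2-\|\beta x+(1-\beta)y\|^2=(1-\beta)\big(2\langle x-y,y\rangle+(1+\beta)\|x-y\|^2\big).\tag{3}$$
Since $I-J_\lambda^{B_2}$ is firmly nonexpansive,
$$\langle Eu-Ev,u-v\rangle\ge\gamma\|(I-J_\lambda^{B_2})Au-(I-J_\lambda^{B_2})Av\|^2\ge\frac h2\|Eu-Ev\|^2.\tag{4}$$
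Thus $E$ is $\gamma L$-Lipschitz. Also $Ez=0$. If $y=Gu$, then $u-Eu-y\in\lambda B_1y$, and therefore
$$\langle u-Eu-y,y-z\rangle\ge0.\tag{5}$$

The first lemma replaces nonexpansiveness of $G$. Its case $\vartheta\le h$ is the separation inequality used in [8].

**Lemma 1.** *Let $\gamma>0$ be arbitrary, $y=Gu$ and $\vartheta\in(0,1)$. Then*
$$2\langle u-y,y-z\rangle+\frac1\vartheta\|u-y\|^2\ge-\frac{(\vartheta-h)_+^2}{\vartheta(1-\vartheta)^2}\|y-z\|^2.$$

**Proof.** We may assume $y\ne z$. Let $\hat y,\hat u,\hat w$ be the vectors $y-z$, $u-z$, $Eu$ divided by $\|y-z\|$. Put $k=\min\{h,\vartheta\}$ and $r=1-\langle\hat u,\hat y\rangle$. By (4), $\|\hat u-k\hat w\|\le\|\hat u\|$. By (5), $-\langle\hat w,\hat y\rangle\ge r$. Hence
$$\|\hat u\|\ge\langle\hat u-k\hat w,\hat y\rangle\ge1-(1-k)r.$$
If the last number is negative, then $\|\hat u\|\ge r-1\ge(1-k)r-1$. In either case $\|\hat u\|^2\ge(1-(1-k)r)^2$, so
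$$\|\hat u-\hat y\|^2=\|\hat u\|^2-1+2r\ge2kr+(1-k)^2r^2.$$
It follows that
$$-2r+\frac{\|\hat u-\hat y\|^2}{\vartheta}\ge\frac{(1-k)^2r^2-2(\vartheta-k)r}{\vartheta}\ge-\frac{(\vartheta-k)^2}{\vartheta(1-k)^2}.$$
Finally, $\vartheta-k=(\vartheta-h)_+$ and $1-k\ge1-\vartheta$. □

**Lemma 2** ([3])**.** *The limit $Wx=\lim_nW_nx$ exists for every $x$. The mapping $W$ is nonexpansive and $\mathrm{Fix}(W)=\bigcap_i\mathrm{Fix}(S_i)$.*

For $k>n$, the definition gives $\|W_kx-W_nx\|\le l^n\|U_{k,n+1}x-x\|$. Consequently,
$$\|Wx-W_nx\|\le2l^n\|x-z\|.\tag{6}$$
Each $T\in\{W,W_1,W_2,\dots\}$ has the form $(1-\zeta_1)I+\zeta_1S$ with $S$ nonexpansive and $Sz=z$. Hence
$$\langle(I-T)x-(I-T)y,x-y\rangle\ge\frac1{2\zeta_1}\|(I-T)x-(I-T)y\|^2.\tag{7}$$

**Lemma 3** (demiclosedness; see [15])**.** *If $T$ is nonexpansive on a Hilbert space, $v_n\rightharpoonup v$ and $v_n-Tv_n\to0$, then $Tv=v$.*

**Lemma 4** ([16])**.** *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\lambda_n)a_n+\lambda_nb_n+c_n$, where $\lambda_n\in[0,1]$, $\sum\lambda_n=\infty$, $\limsup b_n\le0$, $c_n\ge0$ and $\sum c_n<\infty$. Then $a_n\to0$.*

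For large $\gamma$, the right-hand side of the implicit equation need not be a contraction. Solvability therefore needs its own argument.

**Lemma 5.** *Let $t\in(0,1)$ and $q=(1-t)\zeta_1$. Assume that either*

*(a) $q+t/2<h$, or*

*(b) $q\le h$ and $\zeta_1<1/2$.*

*Then, for $T\in\{W,W_1,W_2,\dots\}$ and $x\in H_1$, the equation $y=G(tx+(1-t)Ty)$ has a unique solution $y=\Phi_Tx$. Moreover,*
$$\|\Phi_Tx-z\|\le M\|x-z\|,\qquad\|\Phi_{W_n}x-\Phi_Wx\|\le Ml^n\|x-z\|,$$
*where $M$ depends only on $t,\zeta_1,h$.*

**Proof.** The equation is equivalent to $0\in Ky+\lambda B_1y$, where
$$Ky=y-(I-E)(tx+(1-t)Ty).$$
The mapping $K$ is Lipschitz. For two values of $y$, let $v,e,w$ be the corresponding differences of $y$, of $(1-t)(I-T)y$ and of $E(tx+(1-t)Ty)$. The difference of $Ky$ is $tv+e+w$. By (4) and (7),
$$\langle e,v\rangle\ge\frac{\|e\|^2}{2q},\qquad\langle w,(1-t)v-e\rangle\ge\frac h2\|w\|^2.$$

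In case (a), we use
$$\langle w,v\rangle\ge-\frac{\|tv+e\|^2}{2h},\qquad \|tv+e\|^2\le(t+2q)\Big(t\|v\|^2+\frac{\|e\|^2}{2q}\Big).$$
These give $\langle tv+e+w,v\rangle\ge t\big(1-\frac{t+2q}{2h}\big)\|v\|^2$.

In case (b), we use $(1-t)\langle w,v\rangle\ge-\|e\|^2/(2q)$ and $\|e\|\le2q\|v\|$. These give $\langle tv+e+w,v\rangle\ge t(1-2\zeta_1)\|v\|^2$.

Thus $K$ is strongly monotone, with some modulus $c>0$. For small $\tau>0$, the mapping $J_{\tau\lambda}^{B_1}(I-\tau K)$ is a contraction, and its fixed point is the unique solution.

If $y'$ is the solution for another pair $(x',T')$, strong monotonicity yields
$$c\|y-y'\|\le(1+\gamma L)\big(\|x-x'\|+\|Ty'-T'y'\|\big).$$
Both estimates now follow from $\Phi_Tz=z$ and (6). □

**Lemma 6.** *If $y_k=Gu_k\rightharpoonup x^*$, $u_k-y_k\to0$ and $y_k-Wy_k\to0$, then $x^*\in\Omega$.*

**Proof.** The sequences $u_k$ and $Eu_k$ are bounded. By (4) and (5),
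$$\gamma\|(I-J_\lambda^{B_2})Au_k\|^2\le\langle Eu_k,u_k-z\rangle\le\langle u_k-y_k,\,y_k-z+Eu_k\rangle\to0.$$
Hence $Eu_k\to0$, and $\|y_k-J_\lambda^{B_1}y_k\|\le\|u_k-Eu_k-y_k\|\to0$. Since $Au_k\rightharpoonup Ax^*$, Lemma 3 applies to each of $J_\lambda^{B_2}$, $J_\lambda^{B_1}$ and $W$. □

**Lemma 7.** *Let $\alpha_n>0$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Let $x_n\in H_1$ and $V_n,R_n\ge0$. Suppose that, for large $n$, we have $V_n\ge c\|x_n-z\|^2$ and*
$$V_{n+1}\le(1-c\alpha_n+\chi_n)V_n+\alpha_n\big(\varepsilon_n-2\langle Fz,x_n-z\rangle-\omega_nR_n\big),\tag{8}$$
*where $c>0$, $\varepsilon_n\to0$, $\omega_n\to\infty$, and $\chi_n\ge0$ is summable. Suppose also that $x_{n_k}\rightharpoonup x^*$ and $R_{n_k}\to0$ together imply $x^*\in\Omega$. Then $x_n\to z$.*

**Proof.** Let $b_n$ be the last bracket in (8). For large $n$ we have $b_n\le cV_n/2+M$, so $V_{n+1}\le(1+\chi_n)\max\{V_n,2M/c\}$. Hence $V_n$ and $x_n$ are bounded.

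Suppose that $b_n\ge\varepsilon>0$ along a subsequence. Then $\omega_nR_n$ is bounded along it, so $R_n\to0$ there. A further subsequence of $x_n$ converges weakly to some $x^*\in\Omega$. In the limit, $\varepsilon\le-2\langle Fz,x^*-z\rangle$, contrary to (1). Thus $\limsup b_n\le0$, and Lemma 4 gives $V_n\to0$. □

## 3. Main Results

We use the following conditions:

(A1) $0\le\beta_n\le b$ and $0<\gamma_n\le b$ for some $b<1$;

(A2) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

**Theorem 1.** *Assume (A1) and (A2). If*
$$\gamma L\le\frac{2}{(1-\gamma_n)\zeta_1+\gamma_n/(1+\beta_n)}\qquad\text{for all }n,\tag{9}$$
*then (2) determines a unique sequence for each $x_1\in H_1$, and $x_n\to z$ in norm.*

*More generally, every sequence satisfying (2) converges in norm to $z$ if (9) is replaced by*
$$\Lambda:=\limsup_{n\to\infty}\frac{(1-\beta_n)(\theta_n-h)_+^2}{2\alpha_n\gamma_n\theta_n(1-\theta_n)^2}<\eta.\tag{10}$$

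**Proof.** Condition (9) says that $\theta_n\le h$. It implies $\Lambda=0$ and $q_n+\gamma_n/2<h$, so Lemma 5(a) gives existence and uniqueness. It remains to prove convergence under (10).

Fix $\Lambda'\in(\Lambda,\eta)$. Put
$$d_n=x_n-y_n,\qquad e_n=(1-\gamma_n)(y_n-W_ny_n),\qquad u_n=y_n+\gamma_nd_n-e_n,$$
$$v_n=\beta_nx_n+(1-\beta_n)y_n,\qquad X_n=\|x_n-z\|,\qquad R_n=\|d_n\|^2+\|e_n\|^2/q_n.$$
Then $y_n=Gu_n$ and
$$x_{n+1}=v_n-\alpha_n(Fx_n-Dd_n).\tag{11}$$

**Step 1.** We show that, with $\rho_n=\alpha_n^{3/4}$ and $n$ large,
$$\|v_n-z\|^2\le X_n^2-(1-b)\rho_nR_n+2\Lambda'\alpha_n\|y_n-z\|^2.\tag{12}$$
For $\rho_n\le1/2$, define
$$\vartheta_n=\frac{q_n}{1-\gamma_n\rho_n}+\frac{\gamma_n}{1+\beta_n-\rho_n}.$$
Then $0\le\vartheta_n-\theta_n\le4\gamma_n\rho_n=o(\sqrt{\alpha_n\gamma_n})$. Also,
$$\min\{\zeta_1,1/2\}\le\theta_n\le1-(1-b)(1-\zeta_1).$$
Hence $\vartheta_n\in(0,1)$ for large $n$, and replacing $\theta_n$ by $\vartheta_n$ does not change the upper limit in (10).

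The Cauchy–Schwarz inequality gives
$$\frac{\|\gamma_nd_n-e_n\|^2}{\vartheta_n}\le\gamma_n(1+\beta_n)\|d_n\|^2+\frac{\|e_n\|^2}{q_n}-\gamma_n\rho_nR_n.$$
By (7), $2\langle e_n,y_n-z\rangle\ge\|e_n\|^2/q_n$. Using (3) and then Lemma 1, we obtain
$$\begin{aligned}\frac{\gamma_n}{1-\beta_n}\big(X_n^2-\|v_n-z\|^2\big)&=2\langle u_n-y_n+e_n,y_n-z\rangle+\gamma_n(1+\beta_n)\|d_n\|^2\\&\ge2\langle u_n-y_n,y_n-z\rangle+\frac{\|u_n-y_n\|^2}{\vartheta_n}+\gamma_n\rho_nR_n\\&\ge\gamma_n\rho_nR_n-\frac{(\vartheta_n-h)_+^2}{\vartheta_n(1-\vartheta_n)^2}\|y_n-z\|^2.\end{aligned}$$
This proves (12).

**Step 2.** We derive (8). Recall that $v_n=x_n-(1-\beta_n)d_n$ and $y_n=x_n-d_n$. Moreover,
$$\|Fx_n\|\le M(1+X_n),\qquad\langle Fx_n,x_n-z\rangle\ge\eta X_n^2+\langle Fz,x_n-z\rangle.$$
Expanding the squared norm in (11) and inserting (12) gives
$$\begin{aligned}X_{n+1}^2\le{}&\big(1-2(\eta-\Lambda')\alpha_n\big)X_n^2-2\alpha_n\langle Fz,x_n-z\rangle-(1-b)\rho_nR_n\\&+M\alpha_n\|d_n\|(1+X_n+\|d_n\|)+M\alpha_n^2(1+X_n^2).\end{aligned}$$
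By Young's inequality and $\alpha_n/\rho_n\to0$, the second line is eventually at most
$$\tfrac12(1-b)\rho_nR_n+M\alpha_n^{5/4}(1+X_n^2).$$
Thus (8) holds with $V_n=X_n^2$, $c=\min\{1,\eta-\Lambda'\}$, $\chi_n=0$, $\varepsilon_n=M\alpha_n^{1/4}$ and $\omega_n=\frac12(1-b)\alpha_n^{-1/4}$.

**Step 3.** We identify weak limits. Suppose that $x_n\rightharpoonup x^*$ and $R_n\to0$ along a subsequence. Along it, $d_n\to0$ and $e_n\to0$. Hence $y_n\rightharpoonup x^*$ and $u_n-y_n\to0$. By (A1) and (6), also $y_n-Wy_n\to0$. Lemma 6 gives $x^*\in\Omega$, and Lemma 7 completes the proof. □

**Remark 1.** The right-hand side of (9) always exceeds $2$, so Theorem 1 contains Theorem 1 of [4]. If (10) holds and $\inf\gamma_n>0$, then Lemma 5(a) applies for all large $n$.

The next theorem covers split feasibility problems, in which $B_1$ and $B_2$ are normal cone operators. Its proof compares the current point with weighted averages of earlier points. This device comes from the multiplier method of Zames and Falb [17]; see [18] for its use in optimization.

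**Theorem 2.** *Let $B_2=\partial g$, where $g$ is proper, convex and lower semicontinuous. Assume (A2), $\gamma_n\equiv t$ and $0<t\le a\le\beta_n\le b<1$. If*
$$(1-t)\zeta_1+\frac{t}{1+a}<\frac12\qquad\text{and}\qquad\gamma L\le\frac{2}{(1-t)\zeta_1},\tag{13}$$
*then (2) determines a unique sequence for each $x_1\in H_1$, and $x_n\to z$ in norm.*

**Proof.** Put $q=(1-t)\zeta_1$ and $s=\gamma L$, so that $sq\le2$. The first condition in (13) forces $\zeta_1<1/2$. Thus Lemma 5(b) applies, and the iteration is well defined.

We take $z$ as the origin of $H_1$ and write $W=(1-\zeta_1)I+\zeta_1S$. At step $n$, let $x=x_n$, $\beta=\beta_n$, and
$$y=\Phi_Wx,\qquad d=x-y,\qquad\sigma=y-Sy,\qquad u=y+td-q\sigma,\qquad w=Eu.$$
The index $n$ is displayed only when needed. We have $y=Gu$. Put $x^+=\beta x+(1-\beta)y$. The algorithm uses $\Phi_{W_n}x$ in place of $y$, so Lemma 5 gives
$$\|x_{n+1}-x^++\alpha_n(Fx-Dd)\|\le Ml^n\|x\|,\qquad\|d\|\le M\|x\|.\tag{14}$$

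**Step 1.** We introduce the averages. The operator $E$ is the gradient of a convex function $\varphi$, namely $\gamma$ times the Moreau envelope of $\lambda g$ composed with $A$. Normalize $\varphi$ to vanish at $z$. Since $E$ is $s$-Lipschitz, the standard inequality for smooth convex functions (see [15], Chapter 18) reads
$$\varphi(u')\ge\varphi(u)+\langle Eu,u'-u\rangle+\frac1{2s}\|Eu'-Eu\|^2.$$
Set $p=u-w/s$ and $\psi=\varphi(u)-\|w\|^2/(2s)$. Let the index $0$ refer to $u_0=0$, so that $p_0=w_0=0$ and $\psi_0=0$. The inequality becomes
$$\psi_m\ge\psi_n+\langle w_n,p_m-p_n\rangle\qquad(m,n\ge0).$$
In particular, $0\le\psi\le\langle w,p\rangle$.

Define vectors $P,Y,\hat Y$ and scalars $\Psi,Z$, all zero at $n=1$. Their values at step $n+1$, marked by $+$, are
$$P^+=P+\frac{1-\beta}{1-t}(p-P),\qquad\Psi^+=\Psi+\frac{1-\beta}{1-t}(\psi-\Psi),$$
$$Y^+=\beta Y+(1-\beta)y,\qquad\hat Y^+=\beta\hat Y+(1-\beta)Sy,\qquad Z^+=\beta Z-\beta(1-\beta)\Delta,$$
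where $\Delta=\|\hat Y-Sy\|^2-\|Y-y\|^2$.

Since $t\le\beta$, the pair $(P,\Psi)$ is a convex combination of the pairs $(p_m,\psi_m)$ with $m<n$. Therefore
$$\Psi\ge0,\qquad\langle w,p-P\rangle\ge\psi-\Psi.\tag{15}$$

We claim that $\|\hat Y-Sv\|^2-\|Y-v\|^2\le Z$ for every $v\in H_1$. This holds at $n=1$. If it holds at step $n$, then
$$\|\hat Y^+-Sv\|^2-\|Y^+-v\|^2\le\beta Z+(1-\beta)\big(\|Sy-Sv\|^2-\|y-v\|^2\big)-\beta(1-\beta)\Delta\le Z^+.$$
This proves the claim. Taking $v=Y$, $v=0$ and $v=y$ gives
$$Z\ge0,\qquad\|\hat Y\|^2\le\|Y\|^2+Z,\qquad\Delta\le Z.\tag{16}$$

**Step 2.** We prove a basic inequality. For a function $Q$ of $(x,P,\Psi,Y,\hat Y,Z)$, let $Q^+$ be its value at $(x^+,P^+,\Psi^+,Y^+,\hat Y^+,Z^+)$, and put
$$\mathfrak dQ=\frac{Q-Q^+}{1-\beta}.$$
Define $\bar k,k,\bar r,r$ by
$$\bar k=x-P,\qquad t\bar k+(1-t)k=q\sigma+\frac ws,\qquad\bar r=\bar k-\frac q2(Y-\hat Y),\qquad r=k-\frac q2\sigma.$$
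Then $p=tP+(1-t)(y-k)$. Consequently,
$$\bar k^+=\beta\bar k+(1-\beta)k,\qquad\bar r^+=\beta\bar r+(1-\beta)r,\qquad(Y-x)^+=\beta(Y-x).$$

Since $y-k=p+\frac t{1-t}(p-P)$, the inequality $\langle w,p\rangle\ge\psi$ and (15) give
$$\langle w,y-k\rangle\ge\psi+\frac t{1-t}(\psi-\Psi)=\Psi-\mathfrak d\Psi.$$
Since $w=s\big(k+t(\bar k-k)-q\sigma\big)$, we also have
$$\langle w,k\rangle=s\|r\|^2-\frac{sq^2}4\|\sigma\|^2+st\langle\bar k-k,k\rangle.$$
By (5), $t\langle d,y\rangle\ge q\langle\sigma,y\rangle+\langle w,y\rangle$. Here $\langle\sigma,y\rangle\ge\|\sigma\|^2/2$ and $sq\le2$, so
$$t\langle d,y\rangle\ge\Psi-\mathfrak d\Psi+s\|r\|^2+st\langle\bar k-k,k\rangle.$$
Applying (3) to $(x,y)$ and to $(\bar k,k)$, we obtain
$$\mathfrak d\Big(\|x\|^2-s\|\bar k\|^2+\frac2t\Psi\Big)\ge(1+\beta)\big(\|d\|^2-s\|\bar k-k\|^2\big)+\frac2t\big(s\|r\|^2+\Psi\big).\tag{17}$$

**Step 3.** We construct a Lyapunov function. By (13), $sq^2+2t/(1+a)<1$. We can therefore choose constants with
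$$0<\mu<\mu'<1,\qquad0<\nu<\nu'<\frac{s(1+a)}{2t},\qquad s'>s,\qquad s'\Big(\frac{q^2}\mu+\frac1\nu\Big)\le1.$$
Choose also $K>0$ such that $\mu\|v_1+v_2\|^2\le\mu'\|v_1\|^2+K\|v_2\|^2$ for all $v_1,v_2$. By Cauchy–Schwarz,
$$s'\Big\|\frac q2(v_1-v_2)+v_3\Big\|^2\le\frac\mu2\big(\|v_1\|^2+\|v_2\|^2\big)+\nu\|v_3\|^2.$$
Apply this to $(Y,\hat Y,\bar r)$, using (16), and to $(Y-y,\hat Y-Sy,\bar r-r)$. The results are
$$s'\|\bar k\|^2\le\mu'\|x\|^2+K\|Y-x\|^2+\frac\mu2Z+\nu\|\bar r\|^2,\tag{18}$$
$$s'\|\bar k-k\|^2\le\mu'\|d\|^2+K\|Y-x\|^2+\frac\mu2\Delta+\nu\|\bar r-r\|^2.\tag{19}$$

Define
$$V=\|x\|^2-s\|\bar k\|^2+\frac2t\Psi+\mu Z+2\nu'\|\bar r\|^2+(K+1)\|Y-x\|^2,$$
$$R=\|d\|^2+\|\bar k-k\|^2+\|r\|^2+\|\bar r-r\|^2+\|Y-x\|^2+Z+\Psi.$$
By (18),
$$(1-\mu')\|x\|^2\le V\le\|x\|^2+MR.\tag{20}$$
Next, (3) and (16) give
$$2\mathfrak dZ=2Z+2\beta\Delta\ge(1+\beta)(Z+\Delta),\qquad\mathfrak d\|Y-x\|^2=(1+\beta)\|Y-x\|^2,$$
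$$2\mathfrak d\|\bar r\|^2\ge(1+\beta)\|\bar r-r\|^2-\frac4{1+\beta}\|r\|^2.$$
Combining these with (17) and (19), we find
$$\begin{aligned}\mathfrak dV\ge{}&(1+\beta)\Big[(1-\mu')\|d\|^2+(s'-s)\|\bar k-k\|^2+(\nu'-\nu)\|\bar r-r\|^2+\|Y-x\|^2+\frac\mu2Z\Big]\\&+\Big(\frac{2s}t-\frac{4\nu'}{1+a}\Big)\|r\|^2+\frac2t\Psi.\end{aligned}$$
All coefficients are positive, and $1-\beta\ge1-b$. Hence, for some $c_0>0$ independent of $n$,
$$V^+\le V-c_0R.\tag{21}$$

**Step 4.** We show that $R$ also controls $\sigma$. The definitions give
$$w=-\frac{sq}2\sigma+s\big(r+t(\bar k-k)\big),\qquad p=y-\frac q2\sigma+\big(td-r-t(\bar k-k)\big).$$
The terms in parentheses have norm at most $MR^{1/2}$. Also $\|\sigma\|\le2\|y\|\le2(\|x\|+R^{1/2})$. Therefore
$$0\le\langle w,p\rangle\le-\frac{sq(1-q)}4\|\sigma\|^2+M\big(R^{1/2}\|x\|+R\big).$$
It follows that
$$\|\sigma\|\le M\big(R^{1/4}\|x\|^{1/2}+R^{1/2}\big).\tag{22}$$

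**Step 5.** We pass from $x^+$ to $x_{n+1}$. With its other five arguments fixed, $V$ is a quadratic function of $x$. Thus
$$V_{n+1}\le V^++2\langle x^\sharp,x_{n+1}-x^+\rangle+M\|x_{n+1}-x^+\|^2,$$
where
$$x^\sharp=x^+-s\bar k^++2\nu'\bar r^+-(K+1)(Y-x)^+.$$
Write $X=\|x\|$. By (22) and (14),
$$\|x^\sharp-x\|\le M\big(R^{1/2}+R^{1/4}X^{1/2}\big),\qquad\|x_{n+1}-x^+\|\le M\big(\alpha_n(1+X)+l^nX\big).$$
Using (14), (21) and then Young's inequality, we obtain
$$\begin{aligned}V_{n+1}\le{}&V_n-c_0R-2\alpha_n\langle Fx,x\rangle+M\alpha_n^2(1+X^2)+Ml^nX^2\\&+M\big(\alpha_n(1+X)+l^nX\big)\big(R^{1/2}+R^{1/4}X^{1/2}\big)\\\le{}&V_n-\frac{c_0}2R-2\alpha_n\langle Fx,x\rangle+M\alpha_n^{4/3}(1+X^2)+Ml^nX^2.\end{aligned}$$
Strong monotonicity of $F$ and (20) now give (8) for large $n$, with $c=\min\{\eta,1-\mu'\}$, $\chi_n=Ml^n$, $\varepsilon_n=M\alpha_n^{1/3}$ and $\omega_n=c_0/(4\alpha_n)$.

Finally, suppose that $x_n\rightharpoonup x^*$ and $R_n\to0$ along a subsequence. Along it, $d\to0$, and $\sigma\to0$ by (22). Lemma 6 gives $x^*\in\Omega$. The conclusion follows from Lemma 7. □

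We turn to sharpness. As in [12], complex numbers are used to represent operators on the plane.

**Theorem 3.** *Fix $L>0$, $\lambda>0$, the weights $\{\zeta_i\}$, $t\in(0,1)$ and $\beta\in[0,1)$. Let $\gamma_n\equiv t$, $q=(1-t)\zeta_1$ and $\theta=q+t/(1+\beta)$. In each case below there are data satisfying the standing assumptions for which every implicit equation in (2) is uniquely solvable and some sequence $\{x_n\}$ generated by (2) is unbounded.*

*(i) $\gamma L>2/\theta$, $\beta_n\equiv\beta$, and $\{\alpha_n\}$ is any sequence satisfying (A2). Here $H_1=H_2=\mathbb R^2$.*

*(ii) $\gamma L>2/q$, and $\{\beta_n\},\{\alpha_n\}$ are any sequences satisfying (A1) and (A2). Here $B_1$ and $B_2$ are normal cone operators of lines in $\mathbb R^2$.*

*(iii) $\gamma L=2/\theta$, $\beta>0$, $\alpha_n=(n+1)^{-p}$ with $0<p<1$, and $\beta_n=(\beta-C\sqrt{\alpha_n})_+$ with $C>0$. The number $\Lambda$ in (10) is then positive and proportional to $C^2$, and $\eta$ may be any prescribed number in $(0,\Lambda)$. Here $H_1=H_2$ is separable.*

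**Proof.** We take $A=\sqrt L\,I$, $\xi=1$ and $S_i=I$ for $i\ge2$. Then $W_n=(1-\zeta_1)I+\zeta_1S_1$ for all $n$. In each case $h<1$.

Identify $\mathbb R^2$ with $\mathbb C$. For small $r>0$, set
$$u=1-r+i\sqrt{2hr-h(2-h)r^2},\qquad w=\frac{u-|u|}h.$$
Direct calculation gives $|u|=1-(1-h)r$, $\operatorname{Re}(u-w)=1$, and
$$|u-1+\vartheta|^2=\vartheta^2-2(\vartheta-h)r+(1-h)^2r^2\qquad(\vartheta\in\mathbb R).\tag{23}$$

**Step 1.** We prove (i). Put $\varrho=|u-1+\theta|$. Let $B_1$, $B_2$ and $S_1$ be multiplication by
$$\frac{u-w-1}{\lambda},\qquad\frac{u-|u|}{\lambda(u+|u|)},\qquad\omega=\frac{u-1+\theta}{\varrho},$$
respectively. The first two numbers are nonzero and purely imaginary. So $B_1$ and $B_2$ are maximal monotone and $\Omega=\{0\}$. The mapping $S_1$ is a rotation.

Here $E$ is multiplication by $w/u$, and $G$ is multiplication by $1/u$. The implicit equation becomes $x=(1+d)y$, where $td=u-1+q-q\omega$. Since $d\to0$ as $r\to0$, we may assume $|d|<1/2$. The equation is then uniquely solvable. Moreover,
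$$1+(1+\beta)d=\kappa\omega,\qquad\kappa=\frac{\varrho-q}{\theta-q}.$$
Taking squared moduli shows that, for every $\beta'\in[0,1)$,
$$\Big|\frac{1+\beta'd}{1+d}\Big|^2-1=\frac{1-\beta'}{|1+d|^2}\Big[(\beta-\beta')|d|^2+\frac{1-\kappa^2}{1+\beta}\Big].\tag{24}$$

In case (i) we have $h<\theta$. For small $r$, (23) gives $q<\varrho<\theta$, so $0<\kappa<1$. Take $f=0$, $\alpha=1/4$ and $D=I/2$. Then
$$x_{n+1}=\frac{1+\beta_nd-\alpha_n/2}{1+d}\,x_n.\tag{25}$$
None of the factors vanishes. By (24) with $\beta'=\beta$, their moduli tend to a number greater than one. Thus $|x_n|\to\infty$ whenever $x_1\ne0$.

**Step 2.** We prove (ii). Let $B_1$ and $B_2$ be the normal cone operators of the lines $\mathbb R$ and $\mathbb R(u+|u|)$. Then $\Omega=\{0\}$, and $G$ is real-linear with values in $\mathbb R$. Since $u-|u|$ is orthogonal to $u+|u|$, we have $Eu=w$ and $Gu=1$.

Now $h<q$, so (23) gives $|u-1+q|<q$ for small $r$. Define a real number $d$ by
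$$td=q-r-\sqrt{q^2-(\operatorname{Im}u)^2}.$$
For small $r$ we have $-1/2<d<0$ and $|u-1+q-td|=q$. Let $S_1$ be multiplication by $(u-1+q-td)/q$. Then $t(1+d)+(1-t)W(1)=u$. Hence $y=x/(1+d)$ solves the implicit equation for every real $x$.

For arbitrary $x$, any solution $y$ is real, and the equation reads
$$\big[1-(1-t)G(W(1))\big]y=tGx.$$
The solution $y=1$ for $x=1+d$ shows that the bracket equals $t(1+d)G(1)$. This is nonzero for small $r$, because $G(1)\to1$. So the equation is always uniquely solvable.

With $f,D$ as in Step 1 and $x_1=1$, formula (25) holds again. Its factors are positive, with lower limit at least $(1+bd)/(1+d)>1$. Hence $x_n\to\infty$.

**Step 3.** For (iii), we first find planes that expand over long intervals of indices. Now $h=\theta$, and
$$\delta_n:=\theta_n-\theta\sim\frac{t(\beta-\beta_n)}{(1+\beta)^2}.$$
This gives the assertion about $\Lambda$. Choose $\alpha\in(0,1)$ with $\bar\xi:=\eta+\alpha<\Lambda$, and let $D=\bar\xi I$.

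For the operators of Step 1, (23) now gives $\varrho^2=\theta^2+(1-\theta)^2r^2$. Therefore, as $r\to0$,
$$|d|^2\sim\frac{2r}{\theta(1+\beta)^2},\qquad\frac{\kappa^2-1}{1+\beta}\sim\frac{(1-\theta)^2r^2}{t\theta}.$$
For large $j$, put $N_j=2^j$ and $r_j=\delta_{N_j}/(1-\theta)^2$. Let $d_j$ be the corresponding value of $d$, and define
$$\mu_{n,j}=\frac{1+\beta_nd_j-\alpha_n\bar\xi}{1+d_j}.$$
For $n=\nu N_j$, formula (24) yields
$$|\mu_{n,j}|^2-1=2\alpha_{N_j}\big[\Lambda(2\nu^{-p/2}-1)-\bar\xi\nu^{-p}+o(1)\big]$$
as $j\to\infty$, uniformly for $1\le\nu\le2$. Since $\Lambda>\bar\xi$, there are $\nu_0\in(1,2]$ and $c>0$ such that, for all large $j$,
$$\prod_{N_j<n\le\nu_0N_j}|\mu_{n,j}|\ge\exp\big(cN_j^{1-p}\big).\tag{26}$$

**Step 4.** We choose a contraction that excites the $j$th plane only at time $N_j$. Let $\tau_1=1$ and $\tau_{n+1}=\beta_n\tau_n+\alpha_n$.

We use an elementary consequence of $\beta_n\to\beta<1$: if $a_{n+1}=\beta_na_n+b_n$ and $n^kb_n\to b_*$, then $n^ka_n\to b_*/(1-\beta)$. It gives $\tau_n\sim n^{-p}/(1-\beta)$. Applied to
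$$\tau_{n+1}-\tau_{n+2}=\beta_n(\tau_n-\tau_{n+1})+(\alpha_n-\alpha_{n+1})-(\beta_{n+1}-\beta_n)\tau_{n+1},$$
it also gives $\tau_n-\tau_{n+1}\sim pn^{-p-1}/(1-\beta)$. All $\tau_n$ are positive and $p<1$. Hence, for all large $j$,
$$|\tau_n-\tau_{N_j}|\ge N_j^{-2}\qquad(n\ne N_j).\tag{27}$$

Choose $j_0\ge1$ so that $|d_j|<1/2$, (26) and (27) hold for $j\ge j_0$. Let $H_1=H_2$ be the Hilbert sum $\mathbb R\oplus\bigoplus_{j\ge j_0}\mathbb C$. On the $j$th plane use the operators of Step 1 with $r=r_j$. On $\mathbb R$, let $B_1$ be the normal cone operator of $\{0\}$, and let $B_2=0$ and $S_1=I$. The resulting $B_1,B_2$ are maximal monotone, $S_1$ is an isometry, $\Omega=\{0\}$, and the implicit equation is uniquely solvable.

For $x$ with first coordinate $\tau$, define
$$f(x)=\Big(1,\ \big(\alpha2^{-j}(N_j^{-2}-|\tau-\tau_{N_j}|)_+\big)_{j\ge j_0}\Big).$$
This mapping is $\alpha$-Lipschitz. Start from $x_1=(1,0,0,\dots)$. The first coordinate of $x_n$ is then $\tau_n$.

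By (27), the coordinate of $x_n$ in the $j$th plane vanishes for $n\le N_j$ and equals $\alpha\alpha_{N_j}N_j^{-3}$ at $n=N_j+1$. At each later step it is multiplied by $\mu_{n,j}$. By (26), $\{x_n\}$ is unbounded. □

Call $\gamma$ *admissible* for a class of problems and weights if (2) is uniquely solvable and converges to $z$ for every member of the class, every $x_1$, and every sequence satisfying (A2). The numbers $L$ and $\zeta_1$ are held fixed.

**Corollary 1.** *Let $0\le a\le b<1$, and let $\beta_n$ range over $[a,b]$.*

*(i) If $\gamma_n$ ranges over $[t_0,t_1]\subset(0,1)$, then $\gamma$ is admissible if and only if*
$$\gamma L\le\min_{t\in\{t_0,t_1\}}\frac2{(1-t)\zeta_1+t/(1+a)}.$$

*(ii) Let $\gamma_n\equiv t\in(0,a]$ and $(1-t)\zeta_1+t/(1+a)<1/2$. For problems in which $B_2$ is a subdifferential, $\gamma$ is admissible if and only if $\gamma L\le2/[(1-t)\zeta_1]$. The same holds for the smaller class in which $B_1$ and $B_2$ are normal cone operators.*

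*(iii) If $B_2$ is a subdifferential, every $S_i$ is the identity, and $\gamma_n\equiv t\in(0,a]$, then every $\gamma>0$ is admissible.*

**Proof.** The quantity $\theta_n$ is affine in $\gamma_n$ and decreasing in $\beta_n$, so (i) follows from Theorems 1 and 3(i). Part (ii) follows from Theorems 2 and 3(ii). In (iii), $W_n=I$ whatever the value of $\zeta_1$. Since $t/(1+a)<1/2$, we may choose $\zeta_1$ so small that (13) holds. □

**Remark 2.** For $\zeta_1=\gamma_n=1/10$ and $\beta_n=1/2$, the exact bounds on $\gamma L$ are $600/47\approx12.8$ in general and $200/9\approx22.2$ when $B_2$ is a subdifferential. These ranges depend on the implicit equation. Step 1 of the last proof remains valid for $t=1$, and shows that the explicit method can diverge as soon as $\gamma L>2(1+\beta)$. In that example $\operatorname{Re}(1/u)>1$ for $\gamma L>4$ and small $r$, so $I-G$ is not monotone.

## 4. Conclusions

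The condition $\gamma L<1$ in the theorem of Ceng and Yuan can be replaced by (9), without changing the algorithm or the assumptions on the operators. Lower bounds on $\beta_n$ and $\gamma_n$ and the condition $\gamma_{n+1}-\gamma_n\to0$ are not needed. The new range is exact for weights ranging over prescribed intervals, and the constant $\eta$ in (10) cannot be increased. Under the restrictions of Corollary 1(ii), a subdifferential $B_2$ gives a strictly larger exact range.

We have not settled the borderline case $\Lambda=\eta$, the exact range for an individual oscillating sequence of weights, or the subdifferential case outside those restrictions. The results concern convergence only, and do not assert that the largest step is the fastest.
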